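# A short analysis of the Ball Walk algorithm for convex optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Ball Walk algorithm of Dyer, Kannan and Stougie, which maximises a concave function over a compact convex set by random local moves, and give a short, self-contained proof of its polynomial convergence. The assumptions are theirs: the dimension is at least three, the gradient and Hessian are bounded, and a small ball centred in the set has at least nearly half of its volume in the set. We obtain their bound on the number of samples, with their constants, provided that the two counts whose product is this bound are at least one. This holds for every relative precision $\epsilon\le 9/10$.

The proof uses the symmetry of the ball, one contraction, and a lower bound on the volume of a slab. It needs no estimate for the volume of a cap.

## 1 Introduction

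This paper concerns random local search for the problem

$$\begin{array}{rl}\max & G(x)\\ \text{subject to} & x\in S,\end{array}$$

with $G$ concave and $S\subset\mathbb R^n$ compact and convex. Access to the problem is through function values and membership tests. Polynomial time methods in this model include the ellipsoid method [6] and methods that sample from convex bodies by random walks [1, 7].

A much simpler method, of a kind going back at least to Matyas [9], tries a random point near the current one and keeps it if it is feasible and better. Kannan and Nolte [8] analysed such a method for linear objectives over smooth convex sets. Related analyses without constraints appear in [4, 10]. Dyer, Kannan and Stougie [2, 3] treated smooth concave objectives over smooth convex sets, calling their algorithm *Ball Walk*. Their main result is a bound on the number of samples it needs [2, Theorem 2.2], derived from a bound on the probability of improvement in one step [2, Theorem 2.1]. We prove both in Section 2, under their smoothness assumptions, for $n\ge3$, and for non-degenerate values of the counts in the sample bound. All comparisons are with the report [2]; we have not seen the proofs in the journal version [3].

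The argument in [2] first estimates ratios of volumes of balls by Stirling's formula, and deduces upper and lower bounds for slices. It then passes to a smaller ball, removes two caps, and contracts the remaining feasible points towards the optimum. One of the caps is there to stop the contraction from carrying points out of the ball.

We keep from [2] the contraction, the Taylor estimate, the use of inclusion–exclusion, and the outline of the count of steps. The new idea is to contract only points in the half of the ball facing away from the optimum. These stay in the ball automatically, and symmetry does the volume accounting. Pairing a direction with its negative is familiar from randomised direct search [5]. The smaller ball, the caps, Stirling's formula and the upper bound for slices all become unnecessary, and the one-step bound comes out slightly stronger.

In Section 3 we observe that the same proof tolerates small errors in the function values. We do not revisit the application in [2] to two-stage stochastic programming.

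## 2 Random local improvement by symmetry

Throughout, $n\ge3$, the function $G:\mathbb R^n\to\mathbb R$ is twice differentiable, and $x^*$ maximises $G$ over $S$. We write $B(x,r)$ for the closed Euclidean ball with centre $x$ and radius $r$, and $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm. The hypotheses, taken from [2], involve positive constants $D,\tau,\nu,\sigma,r_0$.

**Assumptions A:**

1. $G$ is concave, and $S$ is compact and convex with diameter at most $D$;
2. $\|\nabla G\|\le\tau$ on $S$;
3. $\|\nabla^2G\|\le\nu$ on $S$;
4. $\operatorname{vol}(B(x,r)\cap S)\ge(\frac12-\sigma r)\operatorname{vol}(B(x,r))$ whenever $x\in S$ and $0<r\le r_0$;
5. a starting point $x_0\in S$ is available.

Fix a relative precision $\epsilon\in(0,1)$ and a failure probability $\eta\in(0,1)$. The algorithm is shown in Figure 1. Its parameters, as in [2], are

$$r=\min\Big\{r_0,\ \frac D{\sqrt n},\ \frac{\epsilon\tau}{90\sigma\tau+3\nu\sqrt n}\Big\},\qquad \gamma=\frac{\epsilon\tau r}{6\sqrt n},$$

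$$k=\frac{6\sqrt n\,D\ln(1/\epsilon)}{r},\qquad L=\frac{120}{\sigma r}\ln\frac k\eta .$$

The choice of $r$ gives

$$r\le \frac D{\sqrt n},\qquad \sigma r\le\frac\epsilon{90},\qquad \frac{\nu r^2}2\le\gamma. \tag{1}$$

```
Procedure Ball Walk
    x ← x0;  counter ← 1;
    while counter ≤ L do
        draw z uniformly from B(x, r);
        if z ∈ S and G(z) > G(x) + γ
            then x ← z;  counter ← 1;
            else counter ← counter + 1;
    return x.
```

*Figure 1: The Ball Walk algorithm of [2]*

Before analysing a step, we record the one volume estimate that is needed.

**Lemma 2.1** *Let $n\ge3$, let $e$ be a unit vector, and let $u$ be uniform in $B(0,r)\subset\mathbb R^n$. If $0\le a\le b\le\frac56$, then $t=\sqrt n\,(e\cdot u)/r$ lies in $[a,b]$ with probability at least $(b-a)/5$.*

PROOF. The density of $t$ is proportional to $f(t)=(1-t^2/n)^{(n-1)/2}$ on $[-\sqrt n,\sqrt n]$. Since $n\ge3$, we have $f(t)\le \exp(-t^2/3)$, so $\int f\le\sqrt{3\pi}<3.1$. On $[0,\frac56]$, Bernoulli's inequality gives $f(t)\ge1-t^2/2>0.65$. Finally, $0.65/3.1>1/5$. □

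By Assumption A.4, the infeasible points fill at most slightly more than half of the ball. We will exhibit a larger region in which every feasible point either is an improvement or is sent to one by a fixed contraction.

**Theorem 2.1** *Let $n\ge3$ and let Assumptions A hold. Suppose that $x\in S$ has gap $\Delta=G(x^*)-G(x)\ge\epsilon\tau D$, and let $z$ be uniform in $B(x,r)$. With probability at least $\epsilon/1620\ge\sigma r/18$,*

$$z\in S\quad\text{and}\quad G(z)-G(x)\ \ge\ \frac{r\Delta}{2D\sqrt n}. \tag{2}$$

*In particular, with probability at least $\sigma r/120$, the point $z$ is feasible and $G(z)\ge G(x)+\epsilon\tau r/(2\sqrt n)$.*

PROOF. Translate so that $x=0$ and $G(0)=0$. Let $\mu$ be the uniform probability measure on $B=B(0,r)$, and put

$$g=\nabla G(0),\qquad h=\frac{r\Delta}{D\sqrt n},\qquad K=\{z\in S\cap B: G(z)\ge h/2\}.$$

We must show that $\mu(K)\ge\epsilon/1620$. Concavity gives $0<\Delta\le g\cdot x^*\le\|g\|D$, so $\delta=\Delta/(\|g\|D)$ lies in $[\epsilon,1]$. By (1), $\nu r^2/2\le\gamma\le h/6$, so Taylor's theorem gives

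$$G(u)\ge g\cdot u-h/6\qquad(u\in S\cap B). \tag{3}$$

Consider the disjoint sets

$$U=\{u\in B:\ g\cdot u\ge\tfrac23h\},\qquad V=\{u\in B:\ -\tfrac56h\le g\cdot u<\tfrac23h,\ \ x^*\cdot u\le0\}.$$

*The sets $U$ and $V$ fill more than half of the ball.* The ball is partitioned into $U$, $-U$ and the slab $|g\cdot u|<\frac23h$. By the symmetry $u\mapsto-u$, the set $V$ contains exactly half of this slab. That half and $U$ together have measure $\frac12$.

The rest of $V$ lies in the slab $-\frac56h\le g\cdot u\le-\frac23h$. This slab has measure at least $\delta/30$, by Lemma 2.1 with $e=-g/\|g\|$ and $[a,b]=[\frac23\delta,\frac56\delta]$. Each of its sections orthogonal to $g$ is an $(n-1)$-dimensional ball centred at a negative multiple of $g$. Since $g\cdot x^*>0$, the half-space $x^*\cdot u\le0$ contains the centre of each section, and hence at least half of the section. Therefore

$$\mu(U\cup V)\ge\frac12+\frac{\delta}{60}\ge\frac12+\frac\epsilon{60}. \tag{4}$$

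*Their feasible points yield improvements.* By (3), $U\cap S\subseteq K$. For $u\in V\cap S$, let

$$z=\lambda u+\alpha x^*,\qquad\text{where}\quad \lambda=1-\frac3{2n},\quad\alpha=\frac{3r}{2D\sqrt n}.$$

By (1), $\lambda+\alpha\le1$, so $z$ is a convex combination of $u$, $x^*$ and $0$. Thus $z\in S$. Since (3) gives $G(u)\ge-h$, concavity yields

$$G(z)\ge\lambda G(u)+\alpha\Delta\ge-h+\tfrac32h=\tfrac12h.$$

Since $x^*\cdot u\le0$ and $n\ge3$,

$$\|z\|^2\le\lambda^2r^2+\alpha^2D^2=\Big(1-\frac{3(n-3)}{4n^2}\Big)r^2\le r^2 .$$

So $z\in K$. The map $u\mapsto z$ multiplies volumes by $\lambda^n$, and $\lambda^n\ge\frac18$ because Bernoulli's inequality gives $\lambda^{n/3}\ge\frac12$. Hence $\mu(V\cap S)\le8\mu(K)$.

Combining these facts with (4), Assumption A.4 and (1), we obtain

$$9\mu(K)\ \ge\ \mu\big((U\cup V)\cap S\big)\ \ge\ \Big(\frac12+\frac\epsilon{60}\Big)+\Big(\frac12-\sigma r\Big)-1\ \ge\ \frac\epsilon{180}.\qquad\square$$

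The bound on the number of samples now follows. It is the product of a number $k$ of improvements and a number $L$ of trials for each. As is implicit in [2], we require both counts to be at least one. This is automatic for $\epsilon\le9/10$, since (1) then gives $k\ge18\ln(10/9)>1.8$ and $L\ge10800\ln1.8$. Some such proviso is necessary: as $\epsilon\to1$, $L$ becomes negative and the algorithm draws no samples.

**Theorem 2.2** *Let $n\ge3$, let Assumptions A hold, and suppose that $k,L\ge1$. With probability at least $1-\eta$, Ball Walk reaches a point $x\in S$ with $G(x^*)-G(x)\le\epsilon\tau D$ within*

$$kL=\frac{720\sqrt n\,D\ln(1/\epsilon)}{\sigma r^2}\,\ln\Big(\frac{6\sqrt n\,D\ln(1/\epsilon)}{\eta r}\Big)$$

*samples, and the point it finally returns is at least as good.*

PROOF. Every move increases $G$ by more than $\gamma$. So the algorithm terminates, and the gap, initially at most $\tau D$, never grows.

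While the gap exceeds $\epsilon\tau D$, call a sample *good* if it satisfies (2). A good sample gains at least $3\gamma$, so it is accepted, and it multiplies the gap by at most $1-q$, where $q=r/(2D\sqrt n)$. Since $qk/3=\ln(1/\epsilon)$, at most $\lceil k/3\rceil\le k$ good samples are needed to bring the gap down to $\epsilon\tau D$.

Divide the run up to that moment into phases, each ending at a good sample or when the gap first becomes at most $\epsilon\tau D$. There are at most $k$ phases. Each begins with the counter at $1$, so the algorithm cannot stop during a phase before drawing $\lfloor L\rfloor\ge L/2$ samples in it. By Theorem 2.1, whatever the earlier history, a phase is still unfinished after that many samples with probability at most

$$\Big(1-\frac{\sigma r}{18}\Big)^{L/2}\le\exp\Big(-\frac{\sigma rL}{36}\Big)\le\frac\eta k .$$

By the union bound, with probability at least $1-\eta$ every phase is completed within $L$ samples. □

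## 3 Approximate function values

The gain in (2) is at least three times the acceptance threshold, which leaves room for errors in the evaluation of $G$.

**Theorem 3.1** *Under the hypotheses of Theorem 2.2, its conclusion remains true if every value of $G$ used by the algorithm has an arbitrary additive error of size at most $\gamma/4$.*

PROOF. An observed gain differs from the true gain by at most $\gamma/2$. So every good sample is accepted, and every accepted sample increases $G$ by more than $\gamma/2$. The proof of Theorem 2.2 needs only that good samples are accepted and that each move gains a fixed positive amount. □

## 4 Postlude

Avoiding caps also removes a difficulty in the proof of Theorem 2.1 in [2]. There a cap of a ball of radius $r'$, at distance $5(\frac12-\sigma r')r'/\sqrt n$ from the centre, is taken to have relative volume at most $\sigma r'$. The slice lemma invoked covers only distances below $r'/\sqrt n$. For large $n$ and small $\sigma r'$, the relative volume of this cap is in fact close to the normal tail beyond $5/2$, about $0.006$, and does not tend to zero with $\sigma r'$. Also, the calculation in [2] ends with a gain of $\epsilon\tau r/(6\sqrt n)$, whereas the statement has $\epsilon\tau r/(2\sqrt n)$. Theorem 2.1 above shows that the statement is correct as printed.
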